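# A Short Proof of the Error Bounds for State Aggregation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Soft state aggregation describes a Markov chain on $p$ states through a few meta-states. Duan, Ke and Wang proposed a spectral algorithm that learns this description from $n$ sample transitions, and deduced error bounds from a theorem on topic models. We give a short, direct proof of their bounds, in the sharper form $\sqrt{p\log n/n}$ for $n\gtrsim p\log n$. The main step treats one singular vector at a time and shows that, after rescaling, it is entrywise close to the span of the disaggregation distributions. No row-wise perturbation theorem is used. The original statement omits three requirements that its authors adopted in a later version. We make them explicit and show that none can be dropped.

## 1 Introduction

A large Markov chain is easier to interpret and control when its transitions pass through a few meta-states [1]. The transition matrix then factors as $P=UV^\top$. The rows $u_i$ of $U$ are the aggregation distributions, and the columns $V_k$ of $V$ are the disaggregation distributions. Duan, Ke and Wang [2] estimate both from independent transitions. For $n\ge p\log^3n$, their two theorems assert that, with high probability,

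$$
\max_k\|\hat V_k-V_k\|_1\le C\Gamma\sqrt{\frac{p\log^3 n}{n}},\qquad
\max_i\|\hat u_i-u_i\|_1\le C\Gamma\sqrt{\frac{p\log n}{n}},\qquad
\Gamma=1+\frac{p^{7/2}}{n^{3/2}}. \tag{1}
$$

The difficulty is to control every entry of the singular vectors of a count matrix whose normalization is itself random. In [2], this work is delegated to the topic-model analysis of [3].

In this paper we do that work directly, using three observations.

1. A row or column of the rescaled count matrix has total mass $O(1)$. It follows that a rescaled leading singular vector $z$ is within Euclidean distance $O(\|z\|_\infty)$ of a low-dimensional subspace that does not involve that row or column.
2. This crude estimate is enough. The noise in that row or column is small on the whole subspace, relative to the sup norm, so no particular vector in the subspace has to be identified.
3. The algorithm needs its point cloud to be near *some* well-conditioned simplex. We let that simplex be random, so no rotation has to be aligned.

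From outside we use only the matrix Bernstein inequality, Weyl's inequalities, and the Euclidean Davis–Kahan bound for one eigenvector.

The statement needs one qualification. Read literally, with a uniform constant and an arbitrary tuning parameter, Theorem 1 of [2] is false (Section 6). It requires a gap below the first singular value, a clustering step that preserves the vertices, and the bound on $\|V\|$ that [2] states only in its Theorem 2. The conference version [4] assumes conditions that supply all three. With these requirements, we prove (1) over its whole range of sample sizes, without the factor $\Gamma$.

## 2 Related Literature

The algorithm combines the SCORE normalization [5], the simplex geometry and vertex search of [3, 6], and the anchor condition from nonnegative factorization [7, 8]. Our deterministic steps follow the outline of [3, 6].

Three later analyses are closest to ours. The conference version [4] treats a single trajectory and growing $r$. It develops a deterministic row-wise perturbation bound and requires $n\gtrsim p^{3/2}$. Up to logarithms and the mixing time, it loses a factor $1+p/\sqrt n$.

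Ke and Wang [9] obtain the sharp rate for the parallel topic-model estimator, so we do not claim the rate as a discovery. They allow very unequal word frequencies and weak signals. Their proof uses a row-wise perturbation analysis of a Gram matrix and a decoupling inequality for U-statistics, and occupies about twenty-five pages of appendices.

Stojanovic, Jedra and Proutiere [10] bound the row-wise error of aligned singular subspaces of the *unnormalized* count matrix. They use Poisson comparison, symmetric dilation and leave-one-out analysis, and we use the same three devices. Their result does not cover the random normalization or the simplex steps.

Leave-one-out eigenvector analysis, including its final self-bounding inequality, was developed in [11, 12] among other works. Handling a random normalization through a generalized eigenproblem appears in [13], and a leave-one-out subspace is central to [14]. The basis in Lemma 1 is a classical Auerbach basis. What we add is the combination of the three observations above. It removes the aligned leave-one-out eigenvectors, the bounds on their entries, and the decomposition of their errors.

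## 3 The State Aggregation Model

We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\sigma_k$ for the $k$-th largest singular value. Let $n,p\ge2$. We observe $n$ independent pairs $(X_t,X_t')$ with $\mathbb P(X_t=i,X_t'=j)=\pi_iP_{ij}$, where $\pi$ is stationary for $P$.

**Assumption 1** (Soft aggregation with anchor states). $P=UV^\top$ for nonnegative $U,V\in\mathbb R^{p\times r}$ with $U\mathbf 1=\mathbf 1$ and $V^\top\mathbf 1=\mathbf 1$. Each $k\in[r]$ has an *anchor*: a state $j$ such that $V_{jk}$ is the only nonzero entry in row $j$ of $V$.

Put $Q=\sqrt p\,\mathrm{diag}(\pi)P\,\mathrm{diag}(\pi)^{-1/2}$, and let $h_1$ be its first right singular vector.

**Assumption 2** (Regularity). $P^\top P$ is irreducible, and

$$
\frac{\pi_{\max}}{\pi_{\min}}\le\gamma_1,\qquad \sigma_r(P)^2\ge\gamma_2,\qquad \frac{\max_jh_1(j)}{\min_jh_1(j)}\le\gamma_3,\qquad \|V\|^2\le\frac\beta p .
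$$

These are the conditions of Theorems 1–2 in [2], where $\lambda_{\min}(P^\top P)$ means the smallest of the $r$ nonzero eigenvalues. Their further lower bound on $V\mathbf 1$ is not needed. The matrices $Q^\top Q$ and $P^\top P$ have the same zero pattern. By the Perron–Frobenius theorem, $h_1$ can therefore be taken positive, and

$$
\delta:=\sigma_1(Q)-\sigma_2(Q)>0 .
$$

## 4 State Aggregation Learning

Let $N_{ij}$ count the observed transitions from $i$ to $j$. We analyze the algorithm of [2] without modification.

**Algorithm 1.** The inputs are $N$, $r$ and an integer $L\ge r$.

1. Compute the leading right singular vectors $\hat H=[\hat h_1,\dots,\hat h_r]$ of $N\,\mathrm{diag}(N^\top\mathbf 1)^{-1/2}$, with $\mathbf 1^\top\hat h_1\ge0$. Set $\hat d_j=(\hat h_2(j),\dots,\hat h_r(j))/\hat h_1(j)$.
2. Cluster the $\hat d_j$ by $k$-means, obtaining cluster means $\mu_1,\dots,\mu_L$. Among simplexes $\mathcal S$ spanned by $r$ of these centers, minimize $\max_l\mathrm{dist}(\mu_l,\mathcal S)$. Call the resulting vertices $\hat b_1,\dots,\hat b_r$.
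3. Let $\hat w_j$ minimize $\|\hat d_j-\sum_kq(k)\hat b_k\|$ over probability vectors $q$.
4. Form the matrix with entries $\hat h_1(j)(N^\top\mathbf 1)_j^{1/2}\hat w_j(k)$. Scale its columns to unit $\ell^1$ norm to obtain $\hat V$.
5. Set $\hat U=\hat P\hat V(\hat V^\top\hat V)^{-1}$, where $\hat P=\mathrm{diag}(N\mathbf 1)^{-1}N$.

The clustering enters our bounds only through the distance from the anchors to the centers:

$$
\rho=\max_{k\in[r]}\ \min_{j\text{ anchor of }k}\ \min_{l}\|\hat d_j-\mu_l\| .
$$

For $L=p$, every point is a center and $\rho=0$. The running time is then still polynomial in $p$ for fixed $r$.

## 5 Main Statistical Results

Throughout, $c,C>0$ and the constants in $O(\cdot)$ depend only on $r,\gamma_1,\gamma_2,\gamma_3,\beta$. We begin with the disaggregation distributions.

**Theorem 1** (Error bound for $V$). *Let Assumptions 1–2 hold, and let $n\ge C\delta^{-2}p\log n$. With probability at least $1-n^{-2}$, the vector $\hat h_1$ is positive and, for every $L$ with $\rho\le c$, after relabeling the meta-states,*

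$$
\max_k\|\hat V_k-V_k\|_1\le p\max_{j,k}|\hat V_{jk}-V_{jk}|\le C\Big(\sqrt{\frac{p\log n}{n}}+\rho\Big).
$$

The aggregation distributions satisfy the same bound.

**Theorem 2** (Error bound for $U$). *On the same event, for the same $L$ and the same labeling,*

$$
\max_i\|\hat u_i-u_i\|_1\le C\Big(\sqrt{\frac{p\log n}{n}}+\rho\Big).
$$

**Remark** (Recovering the original bounds). Suppose that $n\ge p\log^3n$. Our sample-size condition then holds whenever $\delta\ge C/\log n$. In particular, it holds for all large $n$ if the chain is fixed or the gap is bounded below. Thus (1) holds with probability $1-o(n^{-1})$, with $\Gamma$ replaced by $1$ and $\log^3n$ by $\log n$. This applies to $L=p$ and to every other $L$ with $\rho=O(\sqrt{p\log n/n})$.

**Remark** (A constant number of clusters). Suppose that each meta-state has at least $\alpha p$ anchors, and that the rows of $V$ point in at most $L$ directions. By (5) below, the optimal $k$-means cost is $O(p^2\log n/n)$. That cost is also at least $\alpha p\rho^2$. Hence $\rho=O(\sqrt{p\log n/(\alpha n)})$.

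**Remark** (Comparison with the conditions of [4]). Condition (d) of [4] is a constant lower bound on $\delta$. Condition (c) there gives $\sigma_r(U)\gtrsim\sqrt p$, which bounds $\beta$ because $\|V\|\le\|P\|/\sigma_r(U)$ and $\|P\|^2\le\gamma_1$. Finally, [4] assumes that the vertex finder is accurate. For Step 2, we prove this in Lemma 4.

## 6 Three Examples

Each example below has $r=2$ and a doubly stochastic $P$, so that $Q=P$ and both $\pi$ and $h_1$ are constant vectors. Each satisfies all hypotheses printed in Theorem 1 of [2], with fixed constants. The proofs of Theorems 1–2 do not use this section.

**The tuning parameter matters.** Let $V_1=(\frac23,\frac13,0)$ and $V_2=(0,\frac13,\frac23)$, and let $U$ have rows $(1,0),(\frac12,\frac12),(0,1)$. Then $P$ is symmetric with eigenvalues $1,\frac23,0$. As $n\to\infty$, the points $\hat d_j$ converge, up to a common sign, to $t,0,-t$ with $t=\sqrt{3/2}$.

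For $L=2$, $k$-means merges the middle point with an endpoint. By symmetry, suppose the centers tend to $t$ and $-t/2$. The weights then tend to $(1,0),(\frac13,\frac23),(0,1)$, so $\hat V_1\to(\frac34,\frac14,0)$. Its error tends to $1/6$.

**Irreducibility cannot replace a gap.** Let $p=2$, $V=I$ and $U=P$, with $P_{12}=P_{21}=n^{-2}$ and $n$ odd. With probability at least $1-1/n$, the matrix $N$ is diagonal with unequal diagonal entries. Step 1 then divides by zero.

**Without a bound on $\beta$, no estimator satisfies (1).** Let $m=p-2$ be large and even, and let $0<\theta\le\frac12$. For $\tau\in\{\pm1\}^{m/2}$, let $s\in\mathbb R^m$ consist of the pairs $(1+\theta\tau_l,\,1-\theta\tau_l)/m$. Set

$$
V_1=(0,1,\mathbf 1-s)/m,\qquad V_2=(1,0,s)/2,\qquad u_1=u_2=e_2,\qquad u_i=e_1\ \ (i>2).
$$

Then $P=\mathbf 1\mathbf 1^\top/p+xy^\top$, where $x=(1,1,-\frac2m,\dots,-\frac2m)$ and $y=V_2-\mathbf 1/p$ are orthogonal to $\mathbf 1$. Thus $\sigma_1(P)=1$ and $\sigma_2(P)^2\to\frac12$. The matrix $P^\top P=mV_1V_1^\top+2V_2V_2^\top$ is irreducible, and the first coordinate distinguishes the two labels.

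Flipping one $\tau_l$ moves $V_2$ by $2\theta/m$ in $\ell^1$. It alters two columns of $P$, whose entries have order $1/p$. The change is $\theta/m$ in rows $1,2$ and $2\theta/m^2$ elsewhere. The $\chi^2$ divergence per transition is therefore at most an absolute constant times $\theta^2/p^2$.

Take $n=p^3$, and let $\theta$ be a small multiple of $p^{-1/2}$. Neighboring sample laws are then within total variation $\frac12$. Assouad's lemma [15, Theorem 2.12] shows that every estimator of $\tau$ makes at least $m/8$ errors in expectation for some $\tau$. Hence the worst-case risk for $V_2$ is at least of order $p^{-1/2}$, whereas (1) would give order $p^{-1}\log^{3/2}p$.

## 7 Summary

The guarantees for Algorithm 1 follow from one concentration lemma, one leave-one-out estimate and elementary simplex geometry. As in [2], the transitions are independent, $r$ is fixed and $\pi$ is nearly uniform. We do not treat the trajectory data of [4] or the unequal frequencies of [9].

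# Appendices

## A The Empirical Singular Vectors

Besides Weyl's inequalities, we use two standard results.

- **Matrix Bernstein** [16, Theorem 1.6]. Let $Y_t$ be independent, centered $p\times p$ matrices with $\|Y_t\|\le R$. If $\|\sum\mathbb EY_tY_t^\top\|$ and $\|\sum\mathbb EY_t^\top Y_t\|$ are at most $v$, then $\mathbb P(\|\sum Y_t\|\ge s)\le2p\exp\big(-\frac{s^2/2}{v+Rs/3}\big)$.
- **Davis–Kahan** [17]. Let $x,\hat x$ be top unit eigenvectors of symmetric matrices $\Sigma,\hat\Sigma$, with $x^\top\hat x\ge0$. Then $\|\hat x-x\|\le2^{3/2}\|\hat\Sigma-\Sigma\|/(\lambda_1(\Sigma)-\lambda_2(\Sigma))$.

### A.1 Scaling and concentration

Set

$$
A=\tfrac pnN,\quad M=\mathrm{diag}(A^\top\mathbf 1),\quad M_0=p\,\mathrm{diag}(\pi),\quad S=\mathbb EA=M_0P,\quad E=A-S,\quad \varepsilon=6\sqrt{\frac{\gamma_1p\log n}{n}}.
$$

The row and column sums of $S$ are the numbers $p\pi_j\in[1/\gamma_1,\gamma_1]$. Moreover,

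$$
\sigma_r(V)\ge c/\sqrt p,\qquad V_{jk}\le C/p,\qquad S_{ij}\le C/p. \tag{2}
$$

The first bound follows from $\sigma_r(P)\le\|U\|\sigma_r(V)$ and $\|U\|\le\sqrt p$. Similarly $\sigma_r(U)^2\ge\gamma_2p/\beta$, so $\sum_iU_{ik}\ge\sum_iU_{ik}^2\ge cp$. Stationarity now gives $\pi_j\ge V_{jk}\sum_i\pi_iU_{ik}\ge cV_{jk}$, which is the second bound. The third holds because $P_{ij}$ is a weighted average of $V_{j1},\dots,V_{jr}$.

In particular, the $r$ nonzero singular values of $Q=SM_0^{-1/2}$ lie in $[c,C]$, and $\delta\le C$. The sample-size condition thus lets us take both $\varepsilon$ and $\varepsilon/\delta$ below any prescribed constant.

For a $p\times p$ matrix $X$, write $\bar X=\begin{pmatrix}0&X\\X^\top&0\end{pmatrix}$. For $a\in[2p]$, *line $a$* of $X$ means row $a$ if $a\le p$, and column $a-p$ otherwise.

**Lemma 1** (Concentration).

(i) *With probability at least $1-2pn^{-9}$, we have $\|E\|\le\varepsilon$.*

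(ii) *Let $F\subseteq\mathbb R^{2p}$ be a subspace of dimension at most $d$ that is a function of the entries of $N$ outside line $a$. With probability at least $1-6dn^{-8}$,*

$$
|(\bar Ex)_a|\le d\varepsilon\|x\|_\infty\quad\text{for all }x\in F.
$$

*Proof.* (i) Apply matrix Bernstein to $Y_t=\frac pn(e_{X_t}e_{X_t'}^\top-\mathrm{diag}(\pi)P)$, with $R=2p/n$ and $v=\gamma_1p/n$.

(ii) Take a basis matrix $\Phi$ of $F$ and a set $J$ of $\dim F$ rows that maximizes $|\det\Phi_J|$. By Cramer's rule, every column $f$ of $\Phi\Phi_J^{-1}$ has $\|f\|_\infty\le1$. Every $x\in F$ equals $\Phi\Phi_J^{-1}x_J$. It therefore suffices to show that $\mathbb P(|(\bar Ef)_a|>\varepsilon)\le6n^{-8}$ for each such $f$.

Suppose first that the $N_{ij}$ are independent Poisson variables with means $n\pi_iP_{ij}$. Condition on the entries outside line $a$, which fixes $f$. The means along that line sum to at most $\gamma_1n/p$. Since $e^u-1-u\le u^2$ for $|u|\le1$,

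$$
\log\mathbb E\exp\big(t\tfrac np(\bar Ef)_a\big)\le t^2\gamma_1n/p\qquad(|t|\le1).
$$

Markov's inequality with $t=\pm\varepsilon/(2\gamma_1)$ bounds the probability in question by $2n^{-9}$.

The true law of $N$ is this Poisson law conditioned on the total count being $n$. That event has probability $e^{-n}n^n/n!\ge1/(e\sqrt n)$. The true probability is therefore at most $2e\sqrt n\,n^{-9}\le6n^{-8}$. ∎

We now choose the subspaces. Obtain $A_a$ from $A$ by replacing line $a$ with line $a$ of $S$. Set

$$
G=\begin{pmatrix}I&0\\0&M\end{pmatrix},\qquad G_a=\begin{pmatrix}I&0\\0&\mathrm{diag}(A_a^\top\mathbf 1)\end{pmatrix},\qquad T_a=G_a^{-1/2}\bar A_aG_a^{-1/2}.
$$

Let $F_a$ be the image under $G_a^{-1/2}$ of the span of the top $2r$ eigenvectors of $T_a$. Break ties by a fixed rule, and put $F_a=\{0\}$ if $G_a$ is singular. Then $F_a$ is a function of the entries outside line $a$.

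Let $\Omega$ be the event that (i) holds and that, for every $a$, (ii) holds for each of $F_a$, $\mathrm{span}(\mathbf 1)$ and $\{0\}\times\mathrm{col}(V)$. Since $r\le p\le n$, a union bound gives $\mathbb P(\Omega^c)\le50n^{-6}\le n^{-2}$. The rest of the proof is deterministic and takes place on $\Omega$.

Taking $x=\mathbf 1$ shows that every line sum of $E$ has absolute value at most $\varepsilon$. Thus $\|M-M_0\|\le\varepsilon$ and $cI\preceq G\preceq CI$. The matrix $\hat Q=AM^{-1/2}$ is a positive multiple of the matrix in Step 1, and

$$
\|\hat Q-Q\|\le C\varepsilon,\qquad c\le\sigma_r(\hat Q)\le\sigma_1(\hat Q)\le C. \tag{3}
$$

### A.2 The entrywise bound

**Lemma 2** (Entrywise closeness to the span of $V$). *Let $Z=\sqrt p\,M^{1/2}\hat H$. There is an $r\times r$ matrix $K$ such that every entry of $Z-pVK$ is $O(\varepsilon)$.*

*Proof.* Fix $k\le r$. Let $\sigma$ and $g$ be the singular value and left singular vector of $\hat Q$ that accompany $\hat h_k$. The vector $z=(g,M^{-1/2}\hat h_k)$ satisfies $\|z\|\le C$ and

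$$
\bar Az=\sigma Gz. \tag{4}
$$

*The vector $z$ is close to each $F_a$.* The matrix $A-A_a$ consists of one line of $E$. Its absolute entries sum to at most $C$, because $A$ and $S$ are nonnegative with bounded line sums. The same bound follows for $G-G_a$. Hence (4) gives

$$
\|(\bar A_a-\sigma G_a)z\|\le C\|z\|_\infty .
$$

Each nonzero entry of the diagonal matrix $G-G_a$ is an entry or a line sum of $E$. It is thus at most $\varepsilon$ in absolute value, and $cI\preceq G_a\preceq CI$.

The matrix $A_a-S$ is $E$ with one line set to zero, so its norm is at most $\varepsilon$. Since $\bar S$ has rank $2r$, Weyl's inequality shows that all eigenvalues of $T_a$ beyond the top $2r$ are at most $C\varepsilon\le\sigma/2$. The component of $G_a^{1/2}z$ along the corresponding eigenvectors therefore has norm at most

$$
\frac2\sigma\big\|(T_a-\sigma I)G_a^{1/2}z\big\|=\frac2\sigma\big\|G_a^{-1/2}(\bar A_a-\sigma G_a)z\big\|\le C\|z\|_\infty .
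$$

Consequently $z=x+y$ with $x\in F_a$ and $\|y\|\le C\|z\|_\infty$. This also gives $\|x\|_\infty\le C\|z\|_\infty$.

*The noise is small on $z$.* By the definition of $\Omega$,

$$
|(\bar Ez)_a|\le2r\varepsilon\|x\|_\infty+\varepsilon\|y\|\le C\varepsilon\|z\|_\infty\qquad\text{for every }a.
$$

By (2), the rows of $\bar S$ have norm at most $C/\sqrt p$. So (4) yields

$$
c\|z\|_\infty\le\|\bar Sz\|_\infty+\|\bar Ez\|_\infty\le C/\sqrt p+C\varepsilon\|z\|_\infty .
$$

As $\varepsilon$ is small, $\|z\|_\infty\le C/\sqrt p$, and hence $\|E^\top g\|_\infty\le C\varepsilon/\sqrt p$. The lower block of (4) says that column $k$ of $Z$ equals $(\sqrt p/\sigma)(S^\top g+E^\top g)$. Since $S^\top g\in\mathrm{col}(V)$, the lemma follows. ∎

## B Proof of Theorems 1–2

### B.1 The simplex

Let $\kappa$ and $Z_1$ be the first columns of $K$ and $Z$.

**Lemma 3** (Conditioning and positivity). *We have $\|K\|,\|K^{-1}\|\le C$, and all entries of $Z_1$ and $\kappa$ lie in $[c,C]$.*

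*Proof.* The singular values of both $Z$ and $pV$ lie in $[c\sqrt p,C\sqrt p]$, while $\|Z-pVK\|\le C\varepsilon\sqrt p$. This bounds $K$ and $K^{-1}$. Together with (2), it also gives the upper bounds on the entries.

The vector $h_1$ lies in the row space of $Q$, so $\sqrt p\,M_0^{1/2}h_1=pV\kappa^*$ for some $\kappa^*$. The entries of this vector are at least $c$, since $h_1(j)\ge1/(\gamma_3\sqrt p)$.

Choose the sign of $\hat h_1$ so that $\hat h_1^\top h_1\ge0$. By (3), Davis–Kahan applied to $Q^\top Q$ and $\hat Q^\top\hat Q$ gives $\|\hat h_1-h_1\|\le C\varepsilon/\delta$. Using Lemma 2 and (2), we obtain in turn

$$
\|pV(\kappa-\kappa^*)\|\le C\sqrt p\,\varepsilon/\delta,\qquad \|\kappa-\kappa^*\|\le C\varepsilon/\delta,\qquad \|Z_1-pV\kappa^*\|_\infty\le C\varepsilon/\delta .
$$

Thus $Z_{j1}\ge c$ for all $j$. In particular, $\hat h_1$ is positive and our sign agrees with that of Step 1. Finally, at an anchor $j$ of $k$ we have $Z_{j1}=pV_{jk}\kappa_k+O(\varepsilon)$ and $0<pV_{jk}\le C$. Hence $\kappa_k\ge c$. ∎

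Define

$$
b_k=\frac{(K_{k2},\dots,K_{kr})}{\kappa_k},\qquad b(q)=\sum_kq(k)b_k,\qquad t_j=\sum_kpV_{jk}\kappa_k,\qquad w_j(k)=\frac{pV_{jk}\kappa_k}{t_j}.
$$

Here $t_j=Z_{j1}+O(\varepsilon)\in[c,C]$. Each $w_j$ is a probability vector, and $w_j=e_k$ when $j$ is an anchor of $k$. Row $j$ of $pVK$ is $t_j(1,b(w_j))$, while row $j$ of $Z$ is $Z_{j1}(1,\hat d_j)$. Lemma 2 therefore gives

$$
\hat d_j=b(w_j)+O(\varepsilon). \tag{5}
$$

The matrix $\mathrm{diag}(\kappa)^{-1}K$ has rows $(1,b_k)$, and both it and its inverse are bounded. So, for probability vectors $q,q'$,

$$
c\|q-q'\|\le\|b(q)-b(q')\|\le C\|q-q'\|. \tag{6}
$$

Put $\eta=\varepsilon+\rho$. Under the hypotheses of Theorem 1, we may take $\eta$ below any prescribed constant.

**Lemma 4** (Vertex hunting). *After relabeling, $\hat b_k=b_k+O(\eta)$ for every $k$.*

*Proof.* Each center is an average of points $\hat d_j$. By (5), it equals $b(q)+O(\varepsilon)$ for some probability vector $q$.

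By (5) and the definition of $\rho$, each $b_k$ is within $O(\eta)$ of a center. These $r$ centers span a simplex, nondegenerate by (6), whose objective in Step 2 is $O(\eta)$. The selected simplex does at least as well. It is therefore within $O(\eta)$ of every center, and hence of every $b_k$.

Write $\hat b_s=b(q_s)+O(\varepsilon)$ with probability vectors $q_s$. By (6), some convex combination of $q_1,\dots,q_r$ equals $e_k+O(\eta)$. Some $s$ then has $q_s(k)\ge1-C\eta$. This forces $q_s=e_k+O(\eta)$, so $\hat b_s=b_k+O(\eta)$. Because $\eta$ is small, different $k$ give different $s$. ∎

### B.2 The two error bounds

*Proof of Theorem 1.* By (5) and Lemma 4, the candidate $q=w_j$ has objective $O(\eta)$ in Step 3, and so does the minimizer $\hat w_j$. Hence $b(\hat w_j)=b(w_j)+O(\eta)$, and (6) gives $\hat w_j=w_j+O(\eta)$.

Up to a common positive factor, the matrix in Step 4 has the nonnegative entries

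$$
Z_{j1}\hat w_j(k)=t_jw_j(k)+O(\eta)=\kappa_k\,pV_{jk}+O(\eta).
$$

Column $k$ sums to $p\kappa_k(1+O(\eta))$. Dividing by this sum and using $pV_{jk}\le C$ gives $\hat V_{jk}=V_{jk}+O(\eta/p)$. ∎

*Proof of Theorem 2.* Apply the bound of Lemma 1(ii) to the vectors $(0,V_k)$. By (2), every entry of $EV$ is $O(\varepsilon/p)$. Row $i$ of $A$ sums to $p\pi_i+O(\varepsilon)$, and row $i$ of $SV$ is $p\pi_i\,u_i^\top V^\top V=O(1/p)$. Writing $\hat P_i$ for row $i$ of $\hat P$, viewed as a column vector, we obtain

$$
V^\top\hat P_i=V^\top Vu_i+O(\varepsilon/p).
$$

The vector $\hat P_i$ and the columns of $V$ and $\hat V$ are probability vectors. The entrywise bound of Theorem 1 therefore gives

$$
\hat V^\top\hat P_i=V^\top\hat P_i+O(\eta/p),\qquad \hat V^\top\hat V=V^\top V+O(\eta/p).
$$

By (2), it follows that $\lambda_{\min}(\hat V^\top\hat V)\ge c/p$. Thus, uniformly in $i$,

$$
\hat u_i-u_i=(\hat V^\top\hat V)^{-1}\big(\hat V^\top\hat P_i-\hat V^\top\hat Vu_i\big)=O(\eta).\qquad∎
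$$
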